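# Computing the Optimal Revenue of a Multi-class Loss Network Is EXP-Complete, Even for a Single Link

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the problem of maximizing the average revenue of a multi-class loss network with Poisson arrivals and exponential holding times, either by state-dependent pricing under linear demand or by admission control. We show that computing the optimal revenue to a given accuracy is EXP-complete when the data and the accuracy are written in binary. The problem therefore has no polynomial-time algorithm, whether or not P equals NP. The result holds 1) for a single link, and 2) for networks with unit capacities in which every call uses at most three links. When the data and the accuracy are written in unary, the problem for the latter networks is PSPACE-complete. We also show that, unless EXP equals PSPACE, controllers with polynomial memory and polynomial computation per event cannot always come within a binary-encoded tolerance of the optimum. The hard instances have widely separated rates, and our results do not address approximation within a fixed percentage.**

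## I. Introduction

Pricing and admission control in loss networks [4] are standard applications of dynamic programming, and standard examples of its poor scalability, since the number of states grows exponentially with the number of classes. Simulation-based methods respond by tuning a compact representation of the policy or of the cost-to-go function [2], [3]. In particular, Campos-Náñez and Patek [1] propose a recursion with small memory requirements, and use it to tune static prices in a loss network with linear demand. This leaves open whether the difficulty belongs to the problem or only to the dynamic programming algorithm.

Loss networks have enough structure to make the question a real one. On a single link with identical bandwidths and holding times, a threshold rule is optimal for admission control [5]. The general single link, known as the stochastic knapsack, is studied in [6], [7]. Static prices are asymptotically optimal in large systems [7], [8], and further guarantees for simple policies are given in [9], [10].

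Much less is known about lower bounds. Computing blocking probabilities in an uncontrolled network is #P-hard [11], and NP-hardness is inherited from packing problems. Neither fact excludes a polynomial-time algorithm unconditionally, nor does the PSPACE-hardness of finite-horizon stochastic matching [14]. The closest earlier result is that of Papadimitriou and Tsitsiklis [12], who proved EXP-completeness for routing and scheduling in closed queueing networks; see also [13] for general succinct decision processes. In a closed network jobs never leave, so they can carry the state of a computation. In a loss network every call leaves on its own, any request can be refused, and the empty state is at least as good as any other. To our knowledge, neither EXP-hardness nor PSPACE-hardness was known for this model.

In this paper we show that the analogue of [12] nevertheless holds for loss networks, and even for a single link. We treat the linear demand model of [1] and the admission control model together, with all parameters known. Computing the optimal revenue to a given accuracy is EXP-complete when the input, including the accuracy, is written in binary. For networks with unary input it is PSPACE-complete.

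The reduction uses the interactive proofs of [15], [16], the representation of circuits by movable tokens as in [17], a device from hazard-free circuit design [18], and the digit encoding of exact covers in [19]. The new ingredient is a mechanism that makes a revenue-maximizing controller move in one direction only, and abide by coin tosses generated by call departures.

The paper is organized as follows. Section II presents the model and some preliminary results. In Section III we associate a loss network with a game against nature, and in Section IV we bound its optimal revenue in terms of the value of the game. The complexity results follow in Section V.

## II. Control of Multi-class Loss Networks

Consider links with integer capacities $C_j$, shared by $K$ classes of calls. A call of class $k$ holds a nonzero integer vector of link capacity for an exponential time with rate $\beta_k>0$. The state $i=(i_1,\dots,i_K)$ counts the calls in progress, $A(i)$ is the set of classes for which one more call fits, and $\mathbf e_k$ is the $k$-th unit vector.

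### A. Structural Assumptions

*Assumption 1:* Arrivals are Poisson, and are controlled in one of two ways.

- **(P) Pricing.** The controller posts a price $u_k\in[0,\breve u_k]$, and class $k$ arrives at rate $\bar\alpha_k(1-u_k/\breve u_k)$. This rate is the product of the *slope* $\bar\alpha_k/\breve u_k$ and the *discount* $\breve u_k-u_k$.
- **(A) Admission control.** The price is fixed at $\breve u_k$, so the discount is zero. The controller either accepts class $k$, which arrives at rate $\bar\alpha_k$, or rejects it.

A call enters only if it fits, and pays on entry. Let $\lambda^*$ be the supremum, over all nonanticipating policies, of the long-run expected revenue per unit time starting from the empty state.

The problem REVENUE has as input a network with rational data, a rational threshold $\tau$, and a rational tolerance $\epsilon>0$, with the promise that $|\lambda^*-\tau|\ge\epsilon$. It asks whether $\lambda^*>\tau$. Any algorithm that computes $\lambda^*$ with error less than $\epsilon$ solves it. In the *unary* version, all integers, numerators and denominators are written in unary. EXP is the class of problems solvable in time $2^{\mathrm{poly}}$, and PSPACE the class of those solvable in polynomial space.

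### B. Preliminaries

We call $w_k=\beta_k\breve u_k$ the *rent* of class $k$. Let $\psi_k(y)$ be the maximum, over the controls for class $k$, of the arrival rate times ($y$ minus the discount). Then $\psi_k$ is nonnegative and nondecreasing, and

$$\psi_k(y)=\bar\alpha_k y_+\ \text{ under (A)},\qquad \psi_k(y)\le \frac{\bar\alpha_k}{\breve u_k}\,\frac{y_+^2}{4}\ \text{ under (P)}.\tag{1}$$

*Lemma 1:* For any function $H$ on the states, let

$$R(i)=\sum_k w_ki_k,\qquad \mathcal A(i)=\sum_{k\in A(i)}\psi_k\big(H(i+\mathbf e_k)-H(i)\big),$$

$$\mathcal D(i)=\sum_k i_k\beta_k\big(H(i-\mathbf e_k)-H(i)\big).$$

Then $\lambda^*\le\max_i\,[R(i)+\mathcal A(i)+\mathcal D(i)]$.

*Proof:* Under any control, the revenue rate plus the generator applied to the bounded function $H(i)-\sum_k\breve u_ki_k$ is at most $R(i)+\mathcal A(i)+\mathcal D(i)$. The result follows from Dynkin's formula. ■

*Lemma 2:* REVENUE is in EXP, and its unary version is in PSPACE.

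*Proof:* At most $\bar n=\sum_jC_j$ calls are present. Uniformize [21] at rate $\nu=\sum_k\bar\alpha_k+\bar n\max_k\beta_k$, and let $U_t(i)$ be the optimal expected revenue in $t$ transitions. Then

$$U_t(0)-D\le U_t(i)\le U_t(0),\qquad D=\frac{\bar n\sum_k\bar\alpha_k\breve u_k}{\min_k\beta_k}.$$

For the first inequality, admit nothing until the system is empty. For the second, note that an empty system can imitate any other by simulating fictitious calls. Splitting a long horizon into blocks of $t$ transitions gives

$$U_t(0)-D\le t\lambda^*/\nu\le U_t(0).$$

It thus suffices to approximate $U_t(0)$ for an integer $t>2\nu D/\epsilon$. The maximization in the Bellman recursion separates over classes and has a closed form. The recursion is nonexpansive, so polynomially many digits suffice.

With binary input, both $t$ and the number of states are $2^{\mathrm{poly}}$. With unary input $t$ is polynomial, and a depth-first evaluation uses polynomial space. ■

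### C. Games Against Nature

A *game* has positions $s=(t,x)$, with $0\le t<T$ and $x\in\{0,1\}^n$, and an initial position $s_0$ with $t=0$. In each round a player chooses a bit $a$, a fair coin $c\in\{0,1\}$ is then tossed, and the position becomes $\phi(s,a,c)$. The map $\phi$ increases $t$ by one, except that it sends every position with $t=T-1$ to $s_0$.

Some positions with $t=T-1$ are winning, and $\rho(s)\in\{0,1\}$ indicates them. Both $\phi$ and $\rho$ are given by Boolean circuits. Let $p(s)$ be the largest probability of winning at the end of the current play, starting from $s$. The *value* of the game is $v=p(s_0)$.

*Lemma 3:* For every language in EXP there is a polynomial-time map from strings to games such that members give $v\ge1/2$ and nonmembers give $v\le10^{-6}$. For a language in PSPACE, $T$ can be taken polynomial in the length of the string.

*Proof:* Every language in EXP has a bounded-error public-coin interactive proof whose verifier uses polynomial space and exponential time [15]. Every language in PSPACE has one whose verifier uses polynomial time [16]. A constant number of sequential repetitions reduces the error to $10^{-6}$. Let $x$ be the configuration of the verifier, $a$ the next bit from the prover, and $c$ the next coin, and pad all runs to a common length. ■

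Define $V(s)=\frac12\,(p(s)+vt/T)\in[0,1]$. For every $s$ and $a$,

$$\rho(s)+\sum_{c=0}^{1}\big[V(\phi(s,a,c))-V(s)\big]\le \frac vT.\tag{2}$$

For $t<T-1$ this follows from $p(s)\ge\frac12\sum_cp(\phi(s,a,c))$. For $t=T-1$ it holds with equality, since $p(s)=\rho(s)$.

## III. A Loss Network That Plays a Game

Fix a game. We represent it as a maze of halls and rooms, and record a location in the maze by a set of short calls. High rents induce the controller to replace each departing call at once, so the record changes by only one call at a time.

The doors of the maze are blocked by long calls. A room has one entrance and two exits, and the coin toss determines which exit is unblocked first. Long calls are cheapest to replace when two classes compete for the vacancy, and occupying a room excludes one of these classes at each exit. As a result, it does not pay to ignore an unblocked exit, or to settle in a room after entering it backwards.

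### A. The Maze and Its Encoding

The maze is a graph with a *hall* for each position $s$ and a *room* for each $(s,a)$. Room $(s,a)$ is joined to hall $s$ by an edge of color 2. For $c=0,1$, it is joined to hall $\phi(s,a,c)$ by an edge of color $c$. We encode the vertices in the natural way by bit strings of a common length, with an extra bit that gives every code even parity.

A *word* consists of two registers of that length, an activity bit for each register, and six flags $d_0,d_1,d_2,z_0,z_1,b$. Let $N$ be the length of a word. A word is *legal* if the following hold.

1. Some register is active, and each active register holds the code of a vertex. We say that the word *shows* these vertices.
2. If two distinct vertices are shown, they are joined by an edge of a color $c$ with $d_c=1$.
3. If a room is shown, then $z_0=z_1=1$.
4. If $b=1$, then a room $(s,a)$ with $\rho(s)=1$ is shown.

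In the *resting word* of a vertex, both registers hold its code, only the first is active, and $d_0=d_1=d_2=0$. The flags $z_0,z_1$ equal 1 exactly for rooms, and $b=1$ exactly for rooms with $\rho(s)=1$.

*Lemma 4:* Two legal words that differ in at most one bit show a common vertex. Moreover, the resting words at the ends of an edge of color $c$ are connected by at most $2N$ single-bit flips, through legal words with $d_{c'}=0$ for $c'\ne c$.

*Proof:* If the words differ in an activity bit, the other register is active in both. The same holds if they differ in a register bit, because parity forces that register to be inactive. Otherwise they show the same vertices.

For the second claim, lower $b$ and raise $d_c,z_0,z_1$. Write the destination in the second register, activate it, and deactivate the first. Write the destination in the first register, activate it, and deactivate the second. Then give the flags their resting values. No bit is flipped more than twice. ■

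### B. Enforcing Legality by Capacity Constraints

Let $\Psi$ be a polynomial-size circuit that recognizes legal words. Let $\Psi_{j,y}$ be the circuit obtained by fixing bit $j$ to $y$, and set

$$\Psi'=\bigvee_{j=1}^N\,(\Psi_{j,0}\wedge\Psi_{j,1}).$$

Note that $\Psi'$ implies $\Psi$, and that its $j$-th term does not read bit $j$. Using De Morgan's laws, write each term, and hence $\Psi'$, as a circuit of AND and OR gates over the literals, with at most two inputs per gate. By inserting one-input AND gates, arrange that each gate feeds at most two wires and each literal at most one.

We associate a *variable* with each bit and each gate, and let $M$ be the number of variables. Their *values* are as follows.

- A bit has the values 0 and 1. The *off-value* of a literal is the value of its bit that makes it false.
- Each gate other than the output has an off-value.
- An AND gate has one on-value, which *relies on* all of its input wires.
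- An OR gate has one on-value for each input wire, which relies on that wire alone.

Each value uses a set of *slots*. Every variable has a slot used by all of its values. Every wire has a slot used by the off-value of its source and by the on-value that relies on it.

There are nine further slots $e_c,e'_c,f_c$, for $c=0,1,2$. The value $d_c=1$ uses $e_c$, and for $c=0,1$ the value $z_c=1$ uses $f_c$. Let $J$ be the number of slots. Observe that every value uses at most three slots.

A *configuration* is a choice of one value for each variable such that no slot is used twice. Its bits form a word.

*Lemma 5:* The word of every configuration is legal, and every resting word is the word of some configuration. If flipping bit $j$ in the word of a configuration gives a legal word, then this flip can be carried out by at most $3M$ changes of single variables, through configurations, without changing any other bit.

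*Proof:* In a configuration, an on-value relies only on wires whose sources are not off. By induction, every gate that is on evaluates to true. The output is on, so the word is legal.

A resting word remains legal when a bit of its inactive register is flipped, so it satisfies $\Psi'$. Turning on exactly the true gates, each relying on true inputs, gives a configuration.

For the last claim, let $S$ be the set of literals and gates that remain true when both literals of bit $j$ are set to false. This set contains the $j$-th term of $\Psi'$, and hence the output. Make the following changes.

1. Turn on all true gates that are off, in topological order.
2. Make each OR gate in $S$ rely on an input in $S$.
3. Turn off the gates outside $S$, in reverse topological order.

Each change yields a configuration. At the end, no chosen value relies on a literal of bit $j$, so that bit can be flipped. ■

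### C. Classes and Parameters

The network has three kinds of classes.

- Each value of each variable is a class, using the slots specified above.
- For $c=0,1,2$, *pair* $c$ consists of a class $X_c$ using $e_c,e'_c$ and a class $Y_c$ using $e_c,e'_c,f_c$.
- Each slot has a *filler* class that uses only that slot.

Slot $j$ is given a weight $q_j$. Let $m_k$ be the total weight of the slots of class $k$, and let $C=\sum_jq_j$. We consider two versions simultaneously.

- In the *network version*, $q_j=1$ and each slot is a link of capacity one.
- In the *single-link version*, $q_j=(2J)^{J+1}+(2J)^j$ for $j=1,\dots,J$. There is one link, of capacity $C$, and class $k$ needs $m_k$ units of it. Here nothing prevents two calls from using the same slot.

In both versions the idle capacity is $F(i)=C-\sum_km_ki_k$, and $k\in A(i)$ implies $F(i)\ge m_k$.

*Lemma 6:* In every state at most $J$ calls are present. If some slot is used twice, then $F(i)\ge1$. Also, $m_{X_c}\ge\frac58m_{Y_c}$.

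*Proof:* The first two claims are clear in the network version. In the single-link version, let $n_j$ be the number of calls using slot $j$. Since $C<(J+1)(2J)^{J+1}$, we have $\sum_jn_j\le J$. Hence $n_j$ is the $j$-th digit of $\sum_jn_jq_j$ in base $2J$, and $F(i)=0$ forces $n_j=1$ for all $j$.

The last claim holds because the ratio of any two weights is at most $6/5$. ■

Define, in this order,

$$\eta=\frac{10^{-6}}T,\qquad L=6NM,\qquad \beta=\frac{480L}{\eta},\qquad w=50J\beta,\qquad W=2Jw,$$

$$\Lambda_c=\frac{Wm_{Y_c}}{24},\qquad \lambda_0=WC+Mw+84,\qquad \Omega=\lambda_0+37,$$

$$\beta'=\frac{15L\Omega}{\eta},\qquad \kappa=\frac{K\beta'\Omega}{\eta}.$$

The class parameters are given in Table I, with $\breve u_k=w_k/\beta_k$.

**TABLE I. Parameters of the classes. The value $b=1$ earns one additional unit of rent.**

| Class | $\beta_k$ | Rent $w_k$ | $\bar\alpha_k$ under (A) | Slope under (P) |
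|---|---|---|---|---|
| Value | $\beta$ | $Wm_k+w$ | $\kappa$ | $\kappa^2$ |
| $X_c$, $Y_c$ | $1$ | $Wm_k+40$ | $\Lambda_c$ | $\Lambda_c/3$ |
| Filler | $\beta'$ | $Wm_k$ | $\kappa$ | $\kappa^2$ |

By Eqn. 1, under either (A) or (P), the two classes of pair $c$ satisfy

$$2\psi_k(12)\le24\Lambda_c=Wm_{Y_c},\qquad \psi_k(13)\le15\Lambda_c\le Wm_{X_c}.\tag{3}$$

## IV. The Optimal Revenue of the Network

### A. A Bound for All Policies

A state is *consistent* if no slot is used by two calls other than fillers. In a consistent state, a *hole* is a variable with no call present, and a *gap* is a pair with no call present. Let $G$ be the set of gaps.

A *completion* of a consistent state is a configuration that contains the value calls present and avoids the slots of the pair calls present. In a completion, $d_c=1$ is possible only if $c\in G$. We distinguish three types of states.

- A state is *loose* if it is consistent and has at least two holes or at least two gaps.
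- It is *tight* if it is consistent, is not loose, and has a completion.
- Otherwise it is *dead*.

For $|G|\le1$, define a function $h_G$ on the vertices of the maze. At hall $s$ it equals $V(s)$. At room $(s,a)$ it equals $V(\phi(s,a,c))$ if $G=\{c\}$ with $c\in\{0,1\}$, and $V(s)$ otherwise.

The function $h_{\{c\}}$ agrees at the two ends of every edge of color $c$. Hence all vertices shown by one completion of a tight state have the same value of $h_G$. Two completions of a tight state differ in at most one variable, so by Lemma 4 this value does not depend on the completion. Denote it by $h(i)$, and define

$$H(i)=\begin{cases}h(i)-12\cdot\mathbf 1_{G\ne\emptyset}&\text{if $i$ is tight},\\ 1-12\cdot\mathbf 1_{G\ne\emptyset}&\text{if $i$ is loose},\\ -12&\text{if $i$ is dead}.\end{cases}\tag{4}$$

Note that $-12\le H\le1$, and that $H$ does not depend on the fillers.

*Lemma 7:* For the function in Eqn. 4, $\mathcal A(i)\le WF(i)$ in every state, and $\mathcal A(i)=0$ in dead states.

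*Proof:* Only arrivals that increase $H$ contribute to $\mathcal A$. A dead state is either inconsistent, or has one hole, at most one gap, and no completion. In both cases every arrival leads to a dead state. This proves the second claim.

Now let $i$ be loose or tight. The arrival of a value call leaves the gaps unchanged, and a loose state already has the largest $H$ possible for its gaps. From a tight state, such an arrival either makes the state inconsistent or produces one of its completions. Thus only pair classes can increase $H$.

An arrival to a pair that is not a gap makes the state inconsistent. If $|G|\ge2$, then $H(i)=-11$, and a gap remains after any arrival, so $H$ cannot increase. We are left with the case $G=\{c\}$ and the classes $X_c,Y_c$.

If exactly one of them contributes, then $F(i)\ge m_{X_c}$, and $\mathcal A(i)\le\psi_k(13)\le WF(i)$ by Eqn. 3.

If both contribute, then $F(i)\ge m_{Y_c}$. By Eqn. 3, it suffices to show that neither arrival increases $H$ by more than 12. This is clear if $i$ is loose.

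Suppose that $i$ is tight. Neither successor is dead, so both are tight and have no gap. Take a completion of each. Each of these shows a single vertex, because its flags $d_0,d_1,d_2$ vanish. Both are completions of $i$, so by Lemma 4 they show the same vertex.

If $c=2$, then $h_{\{c\}}=h_\emptyset$ everywhere. If $c\in\{0,1\}$, the completion that avoids $Y_c$ has $z_c=0$. The vertex is then a hall, where again $h_{\{c\}}=h_\emptyset$. In either case both increments equal 12. ■

*Proposition 1:* In both versions, under (A) or (P), $\lambda^*\le\lambda_0+v/T$.

*Proof:* We bound $\Gamma=R+\mathcal A+\mathcal D$ in every state and apply Lemma 1. By Lemma 6, and since departures of fillers do not change $H$, we always have $\mathcal D\le13J\beta$.

*Inconsistent states.* Here $F\ge1$ and $\mathcal A=0$, so

$$\Gamma\le W(C-1)+J(w+1)+13J\beta\le WC\le\lambda_0.$$

In a consistent state, Table I and Lemma 7 give

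$$R+\mathcal A\le WC+w\,(M-\#\text{holes})+40\,(3-|G|)+b,\tag{5}$$

where $b$ indicates the presence of a call of the value $b=1$.

*Consistent states with a hole.* By Eqn. 5,

$$\Gamma\le\lambda_0-w+37+13J\beta\le\lambda_0.$$

In the remaining states the value calls form a configuration. The departure of a value call leaves $H$ unchanged: a tight state stays tight, with this configuration as a completion, and a state with at least two gaps stays loose.

*No hole and at least one gap.* At most two pair calls are present. Each departs at rate one and raises $H$ by at most one. Hence

$$\Gamma\le WC+Mw+81+2\le\lambda_0.$$

*No hole and no gap.* The configuration shows a single vertex. Evaluating the functions $h_G$ at that vertex,

$$\Gamma\le WC+Mw+120+b+\sum_{c=0}^2\big(h_{\{c\}}-h_\emptyset-12\big)=\lambda_0+b+\sum_{c=0}^1\big(h_{\{c\}}-h_\emptyset\big).$$

At a hall the right side equals $\lambda_0$. At room $(s,a)$ we have $b\le\rho(s)$, and the right side is at most $\lambda_0+v/T$ by Eqn. 2. ■

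### B. A Policy That Plays the Game

The policy keeps in memory a configuration $\sigma$. A pair with no call present is declared either *open*, in which case its three slots are reserved, or *shut*. The slots of $\sigma$, the slots of the pair calls present, and the reserved slots will always be disjoint. The *planned* classes are the values in $\sigma$ and the fillers of all remaining slots.

Classes are offered according to three rules.

- A planned class is offered whenever all of its slots are idle. Under (P) its discount is $1/\kappa$, so its arrival rate is $\kappa$ in both models.
- Both classes of an open pair are offered whenever its three slots are idle. Under (P) their discount is 6. Their total arrival rate is $r_c=Wm_{Y_c}/12$ under (A), and $r_c=Wm_{Y_c}/6$ under (P).
- All other classes have arrival rate zero.

No slot is ever used twice, so offered calls fit in both versions.

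To change a variable of $\sigma$, the policy waits until no call of that variable is present, which takes mean time at most $1/\beta$. By Lemmas 4 and 5, $\sigma$ can be moved between the resting words of adjacent vertices with at most $L$ changes. We call this a *transit*. Its mean duration is at most $L/\beta$.

Initially $\sigma$ has the resting word of hall $s_0$. A *round* starting at hall $s$ has four phases, in which $a$ denotes an optimal move at $s$.

1. Wait for a departure from pair 2 at a time when $X_0$ and $X_1$ are both present.
2. Make a transit to room $(s,a)$ along the edge of color 2.
3. Wait until one of those two calls has departed, skipping this phase if that has already happened. Let $X_c$ be the first to depart.
4. Make a transit to hall $\phi(s,a,c)$ along the edge of color $c$.

Pairs with no call are open in phases 1 and 3, and shut in phases 2 and 4.

This maintains the required disjointness. In phase 1, $\sigma$ uses no slot of any pair. In the other phases it may use $f_0$ and $f_1$, but then each of pairs 0 and 1 holds its $X$ call or is shut. It uses $e_2$ only in phase 2 and $e_c$ only in phase 4, when the corresponding pair is shut.

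*Proposition 2:* In both versions, under (A) or (P), $v\ge1/2$ implies $\lambda^*\ge\lambda_0+3\eta$.

*Proof:* The calls and the memory form a finite Markov chain. Long-run averages below, written $\Pr$ and $E$, refer to the stationary law of any closed class reachable from the initial state.

*Duration of a round.* During phase 1 the pairs evolve independently. An open pair receives a call within mean time $3/\beta'+1/r_c\le0.005$, and the call is of class $X_c$ with probability $1/2$.

From any state, pair $c$ therefore holds $X_c$ one time unit later with probability at least

$$(1-e^{-1/2})\cdot0.99\cdot\tfrac12\cdot e^{-1}\ge\tfrac1{15}.$$

The four factors correspond to the current call, if any, leaving within time $1/2$, a replacement arriving within a further $1/2$, its class being $X_c$, and its lasting one time unit.

If all three pairs then hold $X$ calls, the next departure among them takes mean time $1/3$, and is from pair 2 with probability $1/3$. Repeating this trial shows that phase 1 has mean duration at most $\frac43\cdot3\cdot15^3=13500$.

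Phases 2 and 3 together last at least an exponential time of mean $1/2$. Hence the conditional mean duration of a round lies between $1/2$ and $14000$. By the renewal-reward theorem for Markov renewal processes, rounds occur at rate at most 2, and

$$\Pr(\text{transit})\le4L/\beta=\eta/120.\tag{6}$$

*The additional rent.* Holding times are memoryless, so the outcome $c$ of each round is a fair coin given the past. Each play of $T$ rounds thus reaches a winning position with probability $v$. In that case $\sigma$ has $b=1$ throughout the following phase 3, whose mean duration is at least $1/2-L/\beta\ge1/4$. Therefore

$$E[b(\sigma)]\ge\frac{v/4}{14000\,T}\ge8\eta.\tag{7}$$

*Missing calls.* At most one call of each class is present, so class $k$ has throughput at most $\beta_k\le\beta'$. A given value or filler class is thus offered with probability at most $\beta'/\kappa$.

Call a filler call *stale* if its class is no longer planned. Each change of a variable, and each opening of a pair, creates at most three stale calls. Changes occur at rate at most $4L$. Openings occur at departures of pair calls or at the ends of transits, hence at rate at most $3+12\le L$. Stale calls are therefore created at rate at most $15L$, and each leaves at rate $\beta'$.

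Let $\mathcal X$ be the event that some value or filler class is offered, or some call is stale. Then

$$\Pr(\mathcal X)\le\frac{K\beta'}\kappa+\frac{15L}{\beta'}=\frac{2\eta}\Omega.\tag{8}$$

*Revenue.* Outside $\mathcal X$, all planned calls are present and every open pair is offered. Since $R\ge0$ always, at all times we have

$$R\ge WC+Mw+120+b(\sigma)-\sum_c(Wm_{Y_c}+40)\mathbf 1_{c\text{ offered}}-120\cdot\mathbf 1_{\text{transit}}-\Omega\mathbf 1_{\mathcal X}.\tag{9}$$

The throughput of class $k$ is $\beta_kE[i_k]$. The average revenue is therefore $E[R]$ minus the discounts granted per unit time.

Pair $c$ has throughput at most one, so $\Pr(c\text{ offered})\le1/r_c$. The term $Wm_{Y_c}\mathbf 1_{c\text{ offered}}$ and the discounts on pair $c$ together cost at most $12+0$ under (A), and at most $6+6$ under (P).

The three terms $40\cdot\mathbf 1_{c\text{ offered}}$ cost at most $480/W\le\eta$ in total. Discounts on values and fillers cost at most $K\beta'/\kappa\le\eta$. By Eqns. 6–9, the average revenue is at least

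$$WC+Mw+120+8\eta-36-\eta-\eta-\eta-2\eta=\lambda_0+3\eta.\qquad■$$

## V. The Complexity of Optimal Control

*Theorem 1:* Under either (P) or (A), the following hold.

1. REVENUE with binary input is EXP-complete. It remains so for a single link, and also for networks with unit capacities in which each call uses at most three links. Three distinct service rates suffice.
2. There is a constant $\gamma>0$ such that no deterministic algorithm solves either restricted problem in time $O(2^{\ell^\gamma})$ on inputs of length $\ell$.
3. The unary version is PSPACE-complete, even for networks with unit capacities and at most three links per call.

*Proof:* Membership is Lemma 2. For hardness, apply Lemma 3 and the construction of Section III, with $\tau=\lambda_0+2\eta$ and $\epsilon=\eta$. Members give $\lambda^*\ge\tau+\epsilon$ by Proposition 2, and nonmembers give $\lambda^*\le\tau-\epsilon$ by Proposition 1.

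There are polynomially many classes, and all numbers have polynomially many digits, so the reduction takes polynomial time. In the network version, all numerators and denominators are bounded by a polynomial in $T$ and the size of the game. This proves claims 1 and 3.

For claim 2, the time hierarchy theorem provides a language in EXP that cannot be decided in time $O(2^n)$. Its reduction produces inputs of length $O(n^d)$ for some $d$, and we may take $\gamma=1/(2d)$. ■

By Lemma 6, only polynomially many calls are ever present in these instances. The hardness of the single link is thus not an effect of exponentially large populations.

The next result shows that computing even one decision is hard.

*Corollary 1:* Under (A), the following task is EXP-hard. Given a single link and $\epsilon>0$, both in binary, output the set of classes accepted in the empty state by some $\epsilon$-optimal stationary deterministic policy.

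*Proof:* Take the single-link instance and the threshold $\tau$ from Theorem 1, and let $\nu$ be its uniformization rate. All service rates are at least one, so the uniformized chain empties within $J$ transitions with probability at least $\nu^{-J}$. Under any stationary policy, the empty state therefore has stationary probability $\pi_0\ge(1+J\nu^J)^{-1}$.

Add a class 0 that needs the whole link, with arrival rate one, price $\tau/\beta_0$, and service rate

$$\beta_0=\frac{\eta}{4\Omega(1+J\nu^J)}.$$

Suppose that a policy earns $\lambda\in[0,\Omega]$ when it rejects class 0. If it accepts class 0 instead, it earns

$$\frac{\lambda+\tau\pi_0/\beta_0}{1+\pi_0/\beta_0}\in\left[\tau-\frac\eta4,\ \tau+\frac\eta4\right].$$

Hence every $(\eta/2)$-optimal stationary deterministic policy rejects class 0 when the original optimum is at least $\tau+\eta$, and accepts it when that optimum is at most $\tau-\eta$. ■

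Finally, we consider controllers with limited resources. A *controller of size $m$* has an $m$-bit memory, initially zero. A circuit with $m$ gates updates this memory at each arrival, each departure, and each tick of a Poisson clock with an $m$-bit rate. It reads the event, the memory, and $m$ fresh random bits. A second such circuit computes the controls from the memory.

This definition covers finite-precision parameterized policies, as well as finite-precision recursions that tune them on line. No bound is placed on the effort spent in designing the controller. The argument below follows the pattern of results for general factored decision processes, such as [20].

*Corollary 2:* Assume (P) or (A). Suppose that, for every single link and every $\epsilon>0$, some controller of size polynomial in the binary length of the data and of $\epsilon$ earns at least $\lambda^*-\epsilon$. Then EXP = PSPACE.

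*Proof:* A controller and a link form a Markov chain with $2^{\mathrm{poly}}$ states. The entries of its generator $Q$ and of its vector $r$ of revenue rates are computable in polynomial space. Its average revenue is the entry, at the initial state, of

$$\lim_{z\downarrow0}z(zI-Q)^{-1}r.$$

By Cramer's rule, this is a ratio of coefficients of two determinants with polynomial entries. Such determinants can be computed in space polylogarithmic in the size of the matrices [22]. The revenue can therefore be compared with $\tau$ in polynomial space.

To solve REVENUE on a single link, enumerate all controllers up to the size guaranteed for tolerance $\epsilon/2$, and test whether one of them earns more than $\tau$. This uses polynomial space, and the result follows from Theorem 1. ■

## VI. Conclusions

We have determined the complexity of computing the optimal revenue of a multi-class loss network, under linear-demand pricing and under admission control. With binary data and accuracy the problem is EXP-complete already on one link, so no method can solve it in polynomial time. With unary input the problem for networks is PSPACE-complete. These results give a formal basis for working with restricted policy classes, as is done in [1].

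Our instances use widely separated rates, and the revenue that depends on the game is a small fraction of the total. The reduction therefore says nothing about approximation within a fixed percentage. It also leaves open the case of a single link with unary data, and that of a common service rate.
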